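# Isolated classes are the worst case for unbalanced minibatch Optimal Transport; applications to batch design

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced optimal transport is used on minibatches because a random batch misrepresents class proportions. A second remedy is to draw better batches, by stratification, repulsion or importance weights. We ask how much the second remedy can still gain once the first is in place. For Kullback–Leibler penalties we prove a comparison inequality, valid for every nonnegative cost, whose extremal instances are families of isolated classes. It implies that i.i.d. batches transport at least $(\mathbb E\sqrt{\mathrm{Poisson}(1)})^2=0.5978\ldots$ times the mass transported by any independent, unbiased source and target batches with the same size and visiting frequencies. We find the optimal constant for every pair of batch sizes and every entropic regularization. Importance weights can gain an unbounded factor, which we also quantify sharply. As a consequence, we obtain bias bounds that depend on the data only through an effective number of classes.

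## 1. Introduction

Optimal transport (OT) losses are too expensive to evaluate on large datasets, so they are usually averaged over small random batches (Fatras et al., 2020). Two such batches rarely contain the same classes in the same proportions, and the marginal constraints then force mass across classes. Fatras, Séjourné, Courty and Flamary (2021) proposed to solve an unbalanced OT (UOT) problem on each pair of batches instead. They motivated this choice with examples made of a few well-separated clusters.

**Batch design.** Their domain adaptation method, JUMBOT, contains a second remedy, described in its supplementary material: source batches are stratified by label. Target batches are not, since target labels are unknown. This suggests a question. *Once the marginals are relaxed, how much can any way of drawing the batches improve on plain random sampling?* The competing design may know all the labels and the whole cost matrix. Its advantage is easy to compute on separated clusters, but a more intricate geometry could conceivably reward it much more. We show that this does not happen.

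**Contributions and outline.** Section 2 reviews earlier work and Section 3 treats isolated classes. Section 4 compares every instance with a family of isolated classes (Theorem 1). It then determines what can be gained from dependence between the draws of a batch (Theorem 2) and from weights (Theorem 3). Section 5 gives bias bounds and the corresponding sharp constants for partial and balanced OT. Proofs are in the supplementary material.

**Notations.** Source and target points are indexed by $i$ and $j$ in finite sets. They carry probability vectors $a$ and $b$ with positive entries. The cost $C_{ij}\in[0,\infty]$ is arbitrary. We write $|x|$ for the sum of the entries of $x$, and $\Pi_1,\Pi_2$ for the marginals of a matrix $\Pi$. The variable $P_r$ is Poisson with mean $r$, and $0/0=0$.

## 2. Related work and background

**Unbalanced Optimal Transport.** Fix $\tau>0$ and $\varepsilon\ge0$, and let $\mathrm{KL}(x|y)=\sum (x\log(x/y)-x+y)$. For nonnegative vectors $v,w$, the loss used in JUMBOT is

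$$
\mathrm{OT}(v,w)=\min_{\Pi\ge0}\ \langle C,\Pi\rangle+\tau\mathrm{KL}(\Pi_1|v)+\tau\mathrm{KL}(\Pi_2|w)+\varepsilon\mathrm{KL}(\Pi|v\otimes w). \tag{1}
$$

We set

$$
\lambda=2\tau+\varepsilon,\qquad \theta=\tau/\lambda\in(0,\tfrac12],\qquad \rho=1-\theta,\qquad K_{ij}=e^{-C_{ij}/\lambda}.
$$

Without regularization, $\theta=\rho=1/2$.

**Sampling effects in Optimal Transport.** Fatras et al. (2021) bound the deviation of the minibatch loss from its expectation. Our subject is the expectation itself. For balanced semidiscrete OT, Boïté et al. (2026) prove a bias of order $1/m$ for batches of size $m$, and Jeon (2026) finds sharp asymptotics for the averaged plan. González-Sanz et al. (2026) control the bias of balanced regularized OT with bounded cost through the variance of the plan's density.

For UOT, Séjourné et al. (2019) and Andrade et al. (2026) give sample complexity bounds that require $\varepsilon>0$ and regular costs on compact sets. Jeon et al. (2026) expand the error of the minibatch velocity field as $m\to\infty$ and show that relaxation helps for two separated modes. These works concern plain random sampling. We know of no earlier comparison with arbitrary batch designs. Methods that match source batches to target batches (Nguyen et al., 2021a; Alvarez-Melis et al., 2022) make the two batches dependent and lie outside our setting.

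**Correlation gaps.** Comparing independent with dependent draws is the correlation gap problem of Agrawal et al. (2012), and we borrow several ideas from that literature.

- The number $\mathbb E P_1^\rho$ is the Poisson concavity ratio of $x^\rho$, introduced for coverage problems by Barman et al. (2021).
- Lemma 3 rests on the concavity of coverage functions under Poisson-type rounding (Dughmi et al., 2011).
- Condition (4) is the generating function form of entropic independence (Anari et al., 2021).
- Proposition 1 adapts the rounding scheme of Bruggmann and Zenklusen (2019), where the constant $0.4762$ already appears.

## 3. Transported mass and isolated classes

We first rewrite (1) as a maximization of mass. A *splitting* is a pair $(s,t)$ of nonnegative matrices with $\sum_j s_{ij}\le1$ for all $i$ and $\sum_i t_{ij}\le1$ for all $j$. The splitting *of a plan* $\Pi$ is $s_{ij}=\Pi_{ij}/\Pi_{1,i}$, $t_{ij}=\Pi_{ij}/\Pi_{2,j}$. For $\varepsilon=0$, the next lemma is the known semi-coupling formulation (Chizat et al., 2018; Liero et al., 2018).

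**Lemma 1 (Mass formulation).** *We have $\mathrm{OT}(v,w)=\tau|v|+\tau|w|+\varepsilon|v||w|-\lambda\mathsf M(v,w)$, where*

$$
\mathsf M(v,w)=\max_{(s,t)}\sum_{i,j}K_{ij}(v_iw_j)^\rho(s_{ij}t_{ij})^\theta \tag{2}
$$

*and the maximum is over splittings. The splitting of an optimal plan $\Pi$ attains the maximum, and the terms of the sum are then the entries $\Pi_{ij}$. In particular $\mathsf M(v,w)=|\Pi|$.*

**Isolated classes.** Suppose that each class is one source point and one target point, with $C_{ij}=\infty$ for $i\ne j$. Since (2) is continuous in $K$, this is the limit of point clusters moving apart in Euclidean space. Here $\mathsf M(v,w)=\sum_l K_{ll}(v_lw_l)^\rho$. Define

$$
\gamma_m(x)=\mathbb E\Big[\Big(\frac{\mathrm{Bin}(m,x)}{mx}\Big)^{\rho}\Big]\quad(0<x\le1),\qquad \gamma_m(x)=1\quad(1\le x\le\infty).
$$

If $v,w$ are the empirical measures of two independent i.i.d. batches of size $m$, then

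$$
\mathbb E\,\mathsf M(v,w)=\sum_l K_{ll}(a_lb_l)^\rho\,\gamma_m(a_l)\,\gamma_m(b_l). \tag{3}
$$

Each class thus loses one factor $\gamma_m$ in each domain.

## 4. Unbalanced Optimal Transport on designed minibatches

### 4.1. Batch designs

**Definition 1 (Design).** A *design* for $b$ is a random vector $w\ge0$ with $\mathbb Ew=b$. It has *size* $k\in\mathbb N$ and *visiting law* $q$, a probability vector, if $\mathbb P(w_j>0)\le kq_j$ for all $j$. It is *equal-weight* if it consists of $k$ draws of weight $1/k$, in which case we take $q=b$.

Every unbiased weighted batch of at most $k$ points has size $k$ for some $q$.

**Definition 2 (Regular design).** Make $m$ draws, and let $N_j$ count the occurrences of $j$, with $\mathbb EN_j=mq_j>0$. The design $w_j=b_jN_j/(mq_j)$ is *regular* if

$$
\mathbb E\prod_j z_j^{N_j}\le\Big(\sum_j q_jz_j\Big)^m\quad\text{whenever all } z_j\in[0,1]. \tag{4}
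$$

It has size $m$ and visiting law $q$.

I.i.d. sampling is regular. So are uniform sampling without replacement, their stratified versions, and projection determinantal processes (Section A). This covers both sampling schemes of Fatras et al. (2021).

Designs for $a$ are defined in the same way. **Source and target designs are always independent of each other.** We write $\overline{\mathsf M}$ and $\overline{\mathrm{OT}}$ for expectations. Lemma 1 gives

$$
\overline{\mathrm{OT}}(v,w)=\lambda\big(1-\overline{\mathsf M}(v,w)\big),\qquad 0\le\overline{\mathsf M}\le1. \tag{5}
$$

By joint convexity of KL, the averaged minibatch plan has objective at most $\overline{\mathrm{OT}}(v,w)$ in the full problem. Hence $\overline{\mathrm{OT}}(v,w)\ge\mathrm{OT}(a,b)$, and transporting more mass is the same as having a smaller bias.

### 4.2. Comparison with isolated classes

For a splitting $(s,t)$, write $Z_{ij}=K_{ij}(a_ib_j)^\rho(s_{ij}t_{ij})^\theta$.

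**Theorem 1 (Comparison inequality).** *Let $v,w$ be regular designs with $m$ draws and visiting laws $p,q$. For every splitting,*

$$
\overline{\mathsf M}(v,w)\ \ge\ \sum_{i,j}Z_{ij}\,\gamma_m\Big(\frac{p_i}{t_{ij}}\Big)\,\gamma_m\Big(\frac{q_j}{s_{ij}}\Big). \tag{6}
$$

*Equality holds for i.i.d. draws on any family of isolated classes, with $s$ and $t$ the identity matrix.*

To read (6), take $p=a$ and $q=b$. For pairs with $s_{ij}t_{ij}>0$, put

$$
\omega_{ij}=s_{ij}t_{ij},\qquad x_{ij}=a_i/t_{ij},\qquad y_{ij}=b_j/s_{ij}. \tag{7}
$$

The right side of (6) becomes $\sum\omega K(xy)^\rho\gamma_m(x)\gamma_m(y)$. This is formula (3) for a fractional family of isolated classes, in which the pair $(i,j)$ contributes $\omega_{ij}$ classes of masses $x_{ij}$ and $y_{ij}$. For the splitting of an optimal plan, this family transports the same mass as the original instance before sampling, and no more after sampling.

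### 4.3. The gain from dependent draws

Consider the concave program

$$
\mathsf R_k(p,q)=\max\big\{|Z| : (s,t)\text{ a splitting},\ s_{ij}\le kq_j,\ t_{ij}\le kp_i\big\}.
$$

It is an unbalanced analogue of capacity-constrained transport (Korman and McCann, 2015).

**Theorem 2 (Exact price of random batches).** *Let $v',w'$ be any designs of size $k$ with visiting laws $p,q$. Let $v,w$ be regular designs with $m$ draws and the same visiting laws. Then*

$$
\overline{\mathsf M}(v,w)\ \ge\ \gamma_m(1/k)^2\,\mathsf R_k(p,q)\ \ge\ \gamma_m(1/k)^2\,\overline{\mathsf M}(v',w'). \tag{8}
$$

*If only the target design is replaced, then*

$$
\overline{\mathsf M}(v',w)\ \ge\ \gamma_m(1/k)\,\overline{\mathsf M}(v',w'). \tag{9}
$$

*For all $m,k,\tau,\varepsilon$, both constants are attained by i.i.d. batches on $k$ equal isolated classes. Moreover,*

$$
\overline{\mathrm{OT}}(v,w)-\overline{\mathrm{OT}}(v',w')\le\lambda\big(1-\gamma_m(1/k)^2\big)\le\frac{2\tau(k-1)}{m}, \tag{10}
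$$

*and the first bound is attained when $\varepsilon=0$.*

At equal sizes, $\gamma_m(1/m)\ge\mathbb EP_1^\rho\ge\mathbb E\sqrt{P_1}=0.7731\ldots$ by Lemma 2. Every regular pair therefore satisfies

$$
0.5978\,\mathsf R_m(p,q)\le\overline{\mathsf M}(v,w)\le\mathsf R_m(p,q).
$$

In particular, no dependence between the draws of a batch multiplies the transported mass by more than $1.673$.

For equal-weight designs compared with i.i.d. batches, these ratios extend to compactly supported distributions with a continuous cost (Section B.2). Independence between the two batches is necessary. On $n$ equal isolated classes with $\varepsilon=0$ and $C_{ll}=0$, one matched pair transports mass $1$, while i.i.d. batches transport at most $m/n$.

### 4.4. The gain from weights

We now let the competitor choose its visiting laws, while the random batches keep equal weights. Set

$$
\kappa=\max_{r>0}\big(r^\rho-\mathbb EP_r^\rho\big).
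$$

Numerically, $\kappa\approx0.2746$ when $\varepsilon=0$.

**Theorem 3 (Price of equal weights).** *Let $v,w$ be equal-weight regular designs with $m$ draws. Let $v',w'$ be designs of size $k$ with arbitrary visiting laws. Then*

$$
\overline{\mathsf M}(v,w)\ge(1+k/m)^{-2\theta}\,\overline{\mathsf M}(v',w')^2, \tag{11}
$$

$$
\overline{\mathsf M}(v',w')-\overline{\mathsf M}(v,w)\le\kappa\,k^\theta(2/m)^\rho+k^{2\theta}/m. \tag{12}
$$

*The exponent $2$ in (11) cannot be lowered, even at the cost of a constant, when $\varepsilon=0$ and $m=k$ is even. For every even $k$ and every $\varepsilon\geq0$, the leading term of (12), including its constant, is attained as $m\to\infty$.*

Weights can thus gain an unbounded factor, but no more than a square root. The extremal instances have classes that are frequent in one domain and rare in the other.

The program $\mathsf R_m$ remains concave when $p$ and $q$ are also variables. By (8), i.i.d. sampling from its optimal laws approximates the best of all designs of size $m$ within the factor $0.5978$. Optimal laws with zero entries can be perturbed at an arbitrarily small loss. This is a structural statement, since the program is as large as the full problem.

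## 5. Applications

### 5.1. Bias of minibatch UOT

For an optimal plan $\Pi$ of $\mathrm{OT}(a,b)$, the number of classes in the family (7) is

$$
D=\sum_{i,j}\frac{\Pi_{ij}^2}{\Pi_{1,i}\Pi_{2,j}}.
$$

It equals $k$ for $k$ isolated classes and $1$ for a product plan.

**Corollary 1 (Bias bounds).** *Let $v,w$ be regular designs with $m$ draws and visiting laws $p,q$. Put $\Delta=\overline{\mathrm{OT}}(v,w)-\mathrm{OT}(a,b)$.*

*(i) With equal weights, $\Delta\le\lambda\big(\kappa D^\theta(2/m)^\rho+D^{2\theta}/m\big)$. The leading constant is optimal.*

*(ii) If $\Pi_1\le Lp$ and $\Pi_2\le Lq$, then $\Delta\le2\tau LD/m$. Sampling from the normalized marginals of $\Pi$, when they are positive, gives $L=|\Pi|\le1$.*

The same bounds control the suboptimality of the averaged minibatch plan. They hold at every batch size, allow $\varepsilon=0$, and need no bound or regularity on the cost. For $\varepsilon=0$, relaxation alone leaves a worst-case bias of order $\sqrt{D/m}$. Relaxation combined with suitable weights reduces it to order $D/m$.

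### 5.2. Partial and balanced Optimal Transport

For probability vectors $v,w$, let

$$
G(v,w)=\max\Big\{\sum_{i,j}(2\tau-C_{ij})_+\Pi_{ij}:\ \Pi\ge0,\ \Pi_1\le v,\ \Pi_2\le w\Big\}.
$$

Then $2\tau-G$ is unregularized UOT with total variation (TV) penalties. This is the Lagrangian form of the partial OT used on minibatches by Nguyen et al. (2021b). When $C\le2\tau$, it is also the balanced OT cost.

**Proposition 1.** *Let $v,w$ be equal-weight i.i.d. designs of size $m$, and $v',w'$ equal-weight designs of size $k$. With $B,B'$ independent $\mathrm{Bin}(m,1/k)$ variables,*

$$
\mathbb E\,G(v,w)\ge\tfrac km\,\mathbb E[\min(B,B')]\ \mathbb E\,G(v',w').
$$

*The constant is attained on $k$ equal isolated classes.*

| Loss | Competing design | Worst ratio of $2\tau-\text{loss}$, as $m=k\to\infty$ | Worst excess loss, as $m\to\infty$ |
|---|---|---|---|
| KL | same laws, both sides | $0.5978\ldots$ | $\tau(k-1)/(2m)$ |
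| KL | same law, target only | $0.7731\ldots$ | $\tau(k-1)/(4m)$ |
| KL | arbitrary weights, $k$ even | $0$ | $2\kappa\tau\sqrt{2k/m}$ |
| TV or balanced | equal weights | $0.4762\ldots$ | $2\tau\sqrt{(k-1)/(\pi m)}$ |

*Table 1. I.i.d. batches of size $m$ against designs of size $k$, for $\varepsilon=0$. In the last column $k\ge2$ is fixed.*

To come within a small $\delta$ of every equal-weight design of size $k$, i.i.d. batches need a worst-case size of order $\tau k/\delta$ with KL penalties. With TV penalties or exact marginals, they need order $\tau^2k/\delta^2$.

### 5.3. Domain adaptation

The source batches of JUMBOT form an equal-weight regular design for the class-rebalanced source distribution. Fix the network, and hence the cost. By (9), no equal-weight target design of the same size raises the transported mass by a factor above $1.294$, even with access to the target labels. The Office-Home experiments of Fatras et al. (2021) use 65 classes and batches of size 65, which is the regime of the extremal example.

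## 6. Conclusion

The separated clusters that motivated unbalanced minibatch OT are also its worst case. Stratification and repulsion can gain only a constant factor in transported mass, which we determined exactly. Any larger gain must come from changing how often points are visited, or from coupling the two batches. Our results concern the expected loss for a fixed cost. They do not address gradient variance, classification accuracy or the debiased Sinkhorn divergence.

---

# Supplementary material

**Outline.** Section A proves the mass formulation and some elementary facts. Section B proves Theorems 1–3 and Corollary 1. Section C treats partial and balanced OT.

## A. Formalism and basic properties

### A.1. Proof of Lemma 1

Let $F$ be the objective of (1), and put $c_0=\tau|v|+\tau|w|+\varepsilon|v||w|$. For a splitting, let $Y_{ij}$ denote the terms of the sum (2). Take $\Pi$ with $F(\Pi)<\infty$. For its own splitting, wherever $\Pi_{ij}>0$,

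$$
\lambda\log\frac{\Pi_{ij}}{Y_{ij}}=C_{ij}+\tau\log\frac{\Pi_{1,i}}{v_i}+\tau\log\frac{\Pi_{2,j}}{w_j}+\varepsilon\log\frac{\Pi_{ij}}{v_iw_j}.
$$

Summing against $\Pi$ gives

$$
F(\Pi)=c_0+\lambda\,\mathrm{KL}(\Pi|Y)-\lambda|Y|. \tag{13}
$$

Hence $F(\Pi)\ge c_0-\lambda\mathsf M$, with equality exactly when $\Pi=Y$ and $|Y|=\mathsf M$.

By Gibbs' inequality, the splitting of $\Pi$ maximizes $\sum\Pi_{ij}\log(s_{ij}t_{ij})$. So (13) holds with "$\le$" for every other splitting. Take a maximizer of (2) and $\Pi=Y$, which has finite objective. This gives $F(Y)\le c_0-\lambda\mathsf M$. ∎

### A.2. Regular designs

For i.i.d. draws, (4) is an equality. For uniform sampling without replacement, it is Maclaurin's inequality.

For independent strata satisfying (4) with $m_c$ draws and laws $q^c$, the generating function is at most $\prod_c\langle q^c,z\rangle^{m_c}$. By the weighted AM–GM inequality, this is at most $\langle q,z\rangle^m$ with $q=\sum_c m_cq^c/m$.

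For a determinantal process with kernel $VV^\top$, where $V^\top V=I_m$, the Cauchy–Binet formula gives the generating function $\det(V^\top\mathrm{diag}(z)V)$. The AM–GM inequality for the eigenvalues gives (4).

### A.3. The function $\gamma_m$

We will use the identity

$$
y^\rho=\frac{\rho}{\Gamma(1-\rho)}\int_0^\infty(1-e^{-uy})\,u^{-1-\rho}\,du,\qquad y\ge0. \tag{14}
$$

**Lemma 2.** *The following hold.*

*(i) $\gamma_m$ is nondecreasing and at most $1$.*

*(ii) $\gamma_m(x)\ge\big(1+\frac{(1-x)_+}{mx}\big)^{-\theta}\ge1-\frac{\theta}{mx}$.*

*(iii) $\gamma_m(r/m)\ge r^{-\rho}\,\mathbb EP_r^\rho$ for $r>0$, with equality in the limit $m\to\infty$.*

*(iv) For fixed $x\le1$, $\gamma_m(x)=1-\frac{\rho\theta(1-x)}{2mx}+o(1/m)$.*

*Proof.* For $x\le1$, write $U_x=\mathrm{Bin}(m,x)/(mx)$. It has mean $1$ and variance $(1-x)/(mx)$.

(i) For $x<x'\le1$, keep each success of $\mathrm{Bin}(m,x')$ with probability $x/x'$. This coupling gives $\mathbb E[U_x|U_{x'}]=U_{x'}$, and Jensen's inequality applies.

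(ii) For $x\le1$, Jensen's inequality under the probability $U_x\,d\mathbb P$ gives $\mathbb E[U_xU_x^{-\theta}]\ge(\mathbb EU_x^2)^{-\theta}$. The rest is immediate.

(iii) For $r\le m$, we have $(1-\frac rm(1-e^{-u}))^m\le\mathbb Ee^{-uP_r}$, and (14) applies. For $r>m$, use $\mathbb EP_r^\rho\le r^\rho$. The limit follows from convergence in law, since the means are bounded and $\rho<1$.

(iv) The second-order Taylor remainder of $u^\rho$ at $1$ is $O(|u-1|^3)$ uniformly on $[0,\infty)$, and $\mathbb E|U_x-1|^3=O(m^{-3/2})$. ∎

By Jensen's inequality and the limit of (ii), $0<r^\rho-\mathbb EP_r^\rho\le\min(r^\rho,\theta r^{-\theta})$. So $\kappa$ is positive and attained.

## B. Proofs of the main results

### B.1. Proof of Theorem 1

We start with a single row.

**Lemma 3.** *Let $w$ be regular, with $m$ draws and visiting law $q$. Let $g,\sigma\ge0$ be deterministic vectors with $|\sigma|\le1$. There is a random vector $S\ge0$, a function of $w$ with $|S|\le1$, such that*

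$$
\sum_j g_j\,\mathbb E[w_j^\rho S_j^\theta]\ \ge\ \sum_j g_j\,b_j^\rho\sigma_j^\theta\,\gamma_m(q_j/\sigma_j).
$$

*Proof.* Put $W=\sum_j g_j^{1/\rho}w_j$ and $S_j=g_j^{1/\rho}w_j/W$. The left side is then $\mathbb EW^\rho$. Write $W=\sum_j h_jN_j$ with $h_j=g_j^{1/\rho}b_j/(mq_j)$.

For each $j$ with $\sigma_j>0$, define

$$
x_j=\min(1,q_j/\sigma_j),\qquad r_j=\frac{q_j}{\sigma_jx_j}\ge1,\qquad W_j=r_jh_j\,\mathrm{Bin}(m,x_j).
$$

Fix $u>0$. Since $r(1-e^{-y})\ge1-e^{-ry}$ for $r\ge1$ and $y\geq0$,

$$
q_j(1-e^{-uh_j})\ge\sigma_jx_j(1-e^{-ur_jh_j}).
$$

The function $\psi(y)=1-(1-y)^m$ is increasing and concave on $[0,1]$, and $\psi(0)=0$. Using (4), then these properties and $|\sigma|\le1$,

$$
\begin{aligned}
1-\mathbb Ee^{-uW}&\ge\psi\Big(\sum_j q_j(1-e^{-uh_j})\Big)\\
&\ge\sum_{\sigma_j>0}\sigma_j\,\psi\big(x_j(1-e^{-ur_jh_j})\big)=\sum_{\sigma_j>0}\sigma_j\big(1-\mathbb Ee^{-uW_j}\big).
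\end{aligned}
$$

Integrating as in (14) gives $\mathbb EW^\rho\ge\sum\sigma_j\mathbb EW_j^\rho$. Finally, $r_jh_jmx_j=g_j^{1/\rho}b_j/\sigma_j$, so

$$
\sigma_j\,\mathbb EW_j^\rho=g_jb_j^\rho\sigma_j^\theta\,\gamma_m(q_j/\sigma_j).\qquad∎
$$

*Proof of Theorem 1.* We build a random splitting $(S,T)$ in which $S$ depends only on the target batch and $T$ only on the source batch. Set

$$
A_{ij}=a_i^\rho t_{ij}^\theta\,\gamma_m(p_i/t_{ij}),\qquad B_{ij}=b_j^\rho s_{ij}^\theta\,\gamma_m(q_j/s_{ij}).
$$

The right side of (6) is $\sum K_{ij}A_{ij}B_{ij}$.

For each row $i$, apply Lemma 3 with $g_j=K_{ij}A_{ij}$ and $\sigma_j=s_{ij}$. This gives $S_{ij}(w)$ such that the deterministic numbers $B'_{ij}=\mathbb E[w_j^\rho S_{ij}^\theta]$ satisfy

$$
\sum K_{ij}A_{ij}B'_{ij}\ge\sum K_{ij}A_{ij}B_{ij}.
$$

For each column $j$, apply Lemma 3 to $v$, with $g_i=K_{ij}B'_{ij}$ and $\sigma_i=t_{ij}$. This gives $T_{ij}(v)$ such that $A'_{ij}=\mathbb E[v_i^\rho T_{ij}^\theta]$ satisfies

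$$
\sum K_{ij}A'_{ij}B'_{ij}\ge\sum K_{ij}A_{ij}B'_{ij}.
$$

The pair $(S,T)$ is a splitting. By (2) and the independence of $v$ and $w$,

$$
\overline{\mathsf M}(v,w)\ge\sum K_{ij}\,\mathbb E\big[v_i^\rho T_{ij}^\theta\,w_j^\rho S_{ij}^\theta\big]=\sum K_{ij}A'_{ij}B'_{ij}.
$$

The three inequalities prove (6). For i.i.d. draws on isolated classes, both sides equal $\sum_lK_{ll}(a_lb_l)^\rho\gamma_m(p_l)\gamma_m(q_l)$. ∎

### B.2. Proof of Theorem 2

**Lemma 4.** *Designs $v',w'$ of size $k$ with visiting laws $p,q$ satisfy $\overline{\mathsf M}(v',w')\le\mathsf R_k(p,q)$.*

*Proof.* Choose a measurable maximizer $(S,T)$ of (2) for $(v',w')$. It exists because the objective is continuous and the splittings form a compact set. Set $S_{ij}=T_{ij}=0$ whenever $v'_iw'_j=0$, which does not change the value. Define

$$
s_{ij}=\mathbb E[v'_iS_{ij}]/a_i,\qquad t_{ij}=\mathbb E[w'_jT_{ij}]/b_j.
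$$

This is a splitting. By independence, $s_{ij}\le\mathbb E[v'_i\mathbf 1_{w'_j>0}]/a_i\le kq_j$, and likewise $t_{ij}\le kp_i$. Hölder's inequality gives

$$
\begin{aligned}
\mathbb E\big[(v'_iw'_j)^\rho(S_{ij}T_{ij})^\theta\big]&=\mathbb E\big[(v'_iS_{ij})^\theta(w'_jT_{ij})^\theta(v'_iw'_j)^{1-2\theta}\big]\\
&\le(a_is_{ij})^\theta(b_jt_{ij})^\theta(a_ib_j)^{1-2\theta}.
\end{aligned}
$$

Multiplying by $K_{ij}$ and summing yields $\overline{\mathsf M}(v',w')\le|Z|$. ∎

*Proof of (8).* For a splitting feasible in $\mathsf R_k$, both arguments of $\gamma_m$ in (6) are at least $1/k$. Theorem 1 and Lemma 2(i) give the first inequality. Lemma 4 gives the second.

*Proof of (9).* Condition on $v'=u$. Take a maximizer $(S,T)$ for $(u,w')$ that vanishes where $w'_j=0$. Put $s_{ij}=\mathbb ES_{ij}\le kq_j$ and $t_{ij}=\mathbb E[w'_jT_{ij}]/b_j$. This is a splitting, and Hölder's inequality gives

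$$
\mathbb E\,\mathsf M(u,w')\le\sum K_{ij}(u_ib_j)^\rho(s_{ij}t_{ij})^\theta.
$$

Apply Lemma 3 to each row, with $g_j=K_{ij}u_i^\rho t_{ij}^\theta$ and $\sigma_j=s_{ij}$. The resulting random matrix, paired with $t$, is a splitting. It shows that $\mathbb E\,\mathsf M(u,w)$ is at least $\gamma_m(1/k)$ times the same sum. Integrating over $u$ gives (9).

*Proof of (10).* The first bound follows from (8) and (5). For the second, Lemma 2(ii) gives

$$
\gamma_m(1/k)^2\ge\Big(1+\frac{k-1}{m}\Big)^{-2\theta}\ge1-\frac{2\theta(k-1)}m,
$$

and $\lambda\theta=\tau$.

*Sharpness.* Take $k$ isolated classes with $a_l=b_l=1/k$ and $C_{ll}=0$. The deterministic designs $v'=a$, $w'=b$ are equal-weight of size $k$. For i.i.d. $v,w$, the computation (3) gives equality in (8) and (9). If $\varepsilon=0$, then $\mathsf M(a,b)=1$, so the first bound in (10) is an equality too. ∎

*Compactly supported distributions.* In this setting an equal-weight design is a random $k$-tuple with the prescribed mean empirical measure. Round all points to finite nets, so that the cost changes by at most $\eta$. By (2), each batch value of $\mathsf M$ changes by a factor at most $e^{\eta/\lambda}$.

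Merging points with identical costs leaves (1) unchanged. One direction is the log-sum inequality, and the other follows by dividing a plan proportionally among the merged points. Rounded designs are designs for the rounded distributions, and i.i.d. batches remain i.i.d. Apply the finite result and let $\eta\to0$.

### B.3. Proofs of Theorem 3 and Corollary 1

By Lemma 4, there is a splitting with $|Z|\ge\overline{\mathsf M}(v',w')$ and $s_{ij}\le kq_j$, where $q$ is the visiting law of $w'$. Then $\sum s_{ij}t_{ij}\le\sum_jkq_j\sum_it_{ij}\le k$. In the variables (7), we have $Z=\omega K(xy)^\rho$ and

$$
\sum\omega\le k,\qquad\sum\omega x\le1,\qquad\sum\omega y\le1,\qquad\sum\omega xy\le1. \tag{15}
$$

Write $\Gamma=\gamma_m(x)\gamma_m(y)$. Theorem 1 with visiting laws $a,b$ states that $\overline{\mathsf M}(v,w)\ge\sum Z\Gamma$.

*Proof of (11).* By Lemma 2(ii), $K\le1$, Hölder's inequality and (15),

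$$
\sum\frac Z\Gamma\le\sum\omega\,(xy)^{1-2\theta}\Big(x+\frac1m\Big)^\theta\Big(y+\frac1m\Big)^\theta\le\Big(1+\frac km\Big)^{2\theta}.
$$

The Cauchy–Schwarz inequality $|Z|^2\le(\sum Z\Gamma)(\sum Z/\Gamma)$ gives (11).

*Proof of (12).* Let $z=\max(x,y)$ and $z'=\min(x,y)$. We have $1-\Gamma\le(1-\gamma_m(z'))+(1-\gamma_m(z))$. Lemma 2(iii) gives $z'^\rho(1-\gamma_m(z'))\le\kappa m^{-\rho}$, and Lemma 2(ii) gives $1-\gamma_m(z)\le\theta/(mz)$. Hence

$$
(xy)^\rho(1-\Gamma)\le\kappa m^{-\rho}z^\rho+\theta z^{1-2\theta}/m.
$$

Since $\sum\omega z\le2$ and $\sum\omega\le k$, Hölder's inequality gives $\sum\omega z^c\le2^ck^{1-c}$ for $c\in[0,1]$. Therefore

$$
|Z|-\overline{\mathsf M}(v,w)\le\sum Z(1-\Gamma)\le\kappa k^\theta(2/m)^\rho+\theta\,2^{1-2\theta}k^{2\theta}/m,
$$

and $\theta\,2^{1-2\theta}\le1$.

*Sharpness.* Let $k$ be even, and take $k$ isolated classes with $C_{ll}=0$. Give half of them the source and target masses $(2/k-r/m,\ r/m)$, and give the other half the swapped masses. The designs $v'=a$, $w'=b$ have size $k$ and uniform visiting laws. Let $v,w$ be i.i.d.

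For fixed $k$ and $r$, formula (3) and Lemma 2 give, as $m\to\infty$,

$$
m^\rho\big(\mathsf M(a,b)-\overline{\mathsf M}(v,w)\big)\longrightarrow2^\rho k^\theta\big(r^\rho-\mathbb EP_r^\rho\big).
$$

Choosing the $r$ that attains $\kappa$ matches (12).

Now take $\varepsilon=0$, $m=k$ and $r\le1$. Then $\mathsf M(a,b)=\sqrt{r(2-r)}$. Every nonnegative integer variable $N$ satisfies $\mathbb E\sqrt N\le\min(\mathbb EN,\sqrt{\mathbb EN})$. So $\overline{\mathsf M}(v,w)\le r\sqrt{2-r}\le\mathsf M(a,b)^2$. Letting $r\to0$ shows that the exponent in (11) is optimal. ∎

*Proof of Corollary 1.* Use the splitting of $\Pi$. By Lemma 1, $Z=\Pi$ and $\sum\omega=D$.

The proof of (12) uses only (15), so it applies with $D$ in place of $k$. Together with (5), this gives (i). The sharpness example above has $D=k$.

For (ii), Theorem 1 and Lemma 2(ii) give

$$
\Delta\le\frac{\lambda\theta}{m}\sum_{i,j}\Pi_{ij}\Big(\frac{t_{ij}}{p_i}+\frac{s_{ij}}{q_j}\Big)\le\frac{2\tau L}{m}\sum_{i,j}s_{ij}t_{ij}=\frac{2\tau LD}{m}.\qquad∎
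$$

## C. Partial and balanced Optimal Transport

*Proof of Proposition 1.* Let $Q$ be the expectation of a measurable optimal plan for $G(v',w')$. Then $Q_1\le a$ and $Q_2\le b$. By independence,

$$
Q_{ij}\le\mathbb E[v'_i\mathbf 1_{w'_j>0}]\le ka_ib_j.
$$

Let $I_1,\dots,I_m$ and $J_1,\dots,J_m$ be the i.i.d. draws. Given these, join source draw $l$ to target draw $l'$ with probability $Q_{I_lJ_{l'}}/(ka_{I_l}b_{J_{l'}})$, independently over pairs. Following Bruggmann and Zenklusen, put mass $1/(m\max(\deg l,\deg l'))$ on each edge. Every draw carries at most $1/m$, so this plan is feasible for $G(v,w)$.

Condition on $I_1=i$, $J_1=j$ and the presence of the edge $(1,1)$. The numbers of other edges at its two endpoints are independent binomial variables with $m-1$ trials. Their success probabilities are $Q_{1,i}/(ka_i)$ and $Q_{2,j}/(kb_j)$, both at most $1/k$.

Let $\tilde B,\tilde B'$ be independent $\mathrm{Bin}(m-1,1/k)$ variables. The expected mass sent from $i$ to $j$ is at least

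$$
m^2a_ib_j\cdot\frac{Q_{ij}}{ka_ib_j}\cdot\frac1m\,\mathbb E\frac1{1+\max(\tilde B,\tilde B')}=\frac km\,\mathbb E[\min(B,B')]\,Q_{ij}.
$$

The equality follows by size-biasing both variables in $\min(B,B')=BB'/\max(B,B')$. Multiplying by $(2\tau-C_{ij})_+$ and summing proves the inequality.

On $k$ equal isolated classes with $C_{ll}=0$, we have $G(v,w)=2\tau\sum_l\min(v_l,w_l)$. The designs $v'=a$, $w'=b$ then give equality. The same holds with cost $2\tau$ between classes, which covers balanced OT. ∎

The constant equals $1-\frac{k}{2m}\mathbb E|B-B'|$. Its Poisson and Gaussian limits give the last row of Table 1. The first two rows follow from Theorem 2 and Lemma 2(iii)–(iv), and the third from Theorem 3.
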